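# The weakest refinement-stable parameter condition for weak convergence of resolvent iterations with a nonspreading mapping in Hilbert spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the iteration $x_{n+1}=\alpha_nx_n+(1-\alpha_n)SJ_{r_n}x_n$ in a Hilbert space. Here $J_r$ is the resolvent of a maximal monotone operator, $S$ is a nonspreading or nonexpansive mapping that fixes a zero of this operator, and $\{\alpha_n\}\subset[a,b]\subset(0,1)$. A refinement of $\{r_n\}$ is obtained by inserting terms monotonically between consecutive terms. For an arbitrary positive sequence $\{r_n\}$, we prove that weak convergence to a common solution holds for all data and all refinements if and only if an explicit local quadratic variation of $\{1/r_n\}$ is bounded. The counterexamples use a bounded skew linear operator and a firmly nonexpansive mapping on $\ell^2$. In particular, weak convergence can fail for parameters that decrease to zero arbitrarily slowly. We apply the results to equilibrium problems with a relaxed monotone mapping.

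**Keywords:** Equilibrium problem, Maximal monotone operator, Nonspreading mapping, Quadratic variation, Weak convergence.

## 1 Introduction

Throughout, $C$ is a nonempty closed convex subset of a real Hilbert space $H$. A mapping $S:C\to C$, with fixed point set $F(S)$, is called *nonexpansive* if it is $1$-Lipschitz, and *firmly nonexpansive* if
$$\|Sx-Sy\|^2\le\langle x-y,Sx-Sy\rangle\qquad(x,y\in C).$$
Following Kohsaka and Takahashi [8], it is called *nonspreading* if
$$2\|Sx-Sy\|^2\le\|Sx-y\|^2+\|x-Sy\|^2\qquad(x,y\in C).$$
A firmly nonexpansive mapping has both of the other properties.

Let $A$ be a maximal monotone operator with domain in $C$, and put $J_r=(I+rA)^{-1}$. Consider the iteration
$$x_1\in H,\qquad y_n=J_{r_n}x_n,\qquad x_{n+1}=\alpha_nx_n+(1-\alpha_n)Sy_n,\tag{1.1}$$
under the following assumption.

**(H)** $S$ is nonspreading or nonexpansive, $F:=F(S)\cap A^{-1}0\neq\emptyset$, and $0<a\le\alpha_n\le b<1$. If $S$ is firmly nonexpansive, $a=0$ is allowed.

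We call a positive sequence $r=\{r_n\}$ *admissible* if $\{x_n\}$ converges weakly to a point of $F$ in every Hilbert space and for all data satisfying (H).

For $S=I$ and $\alpha_n=0$, (1.1) is the proximal point algorithm. Rockafellar [13] proved its weak convergence when $\inf r_n>0$, and Brézis and Lions [5] did so under the sharp condition $\sum r_n^2=\infty$. For alternating schemes with vanishing parameters, Lions [9], Passty [10], and Attouch, Czarnecki and Peypouquet [2] obtained ergodic convergence for general monotone operators. Convergence of the whole sequence is proved in [2] for subdifferentials, under further hypotheses. Vanishing parameters in viscosity iterations are treated in [17].

Plubtieng and Chornphrom [12, Theorem 4.4] studied (1.1) for the resolvents of an equilibrium problem with a relaxed monotone mapping. Their stated hypothesis is $\sum|r_{n+1}-r_n|<\infty$, while their proof also takes $\inf r_n>0$. This raises the question of what should replace these conditions when the parameters approach zero.

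A *refinement* of $r$ is obtained by inserting finitely many terms, possibly none, between each $r_n$ and $r_{n+1}$, so that the resulting string from $r_n$ to $r_{n+1}$ is monotone. Repetitions are allowed. Thus a refinement follows the same path more slowly. The familiar hypotheses
$$\inf r_n>0,\qquad \sum r_n^2=\infty,\qquad \sum|r_{n+1}-r_n|<\infty,\qquad r_{n+1}/r_n\to1$$
all pass to refinements, and so does monotonicity.

Put $q_n=1/r_n$. For $\ell\in\mathbb N$, an *$\ell$-chain* is a list of indices $n_0<\dots<n_m$ with $m\le\ell$ and $n_i-n_{i-1}\le\ell$. Its *links* are the intervals $[n_{i-1},n_i]$, and its *range* is $[n_0,n_m]$. It is *short* if $\ell=1$, or if $\ell\le q_n^2$ throughout its range. Its *weight* is $\sum_i(q_{n_i}-q_{n_{i-1}})^2$. Define
$$Q(r)=\sup\Big\{\sum_{i=1}^m\Big(\frac1{r_{n_i}}-\frac1{r_{n_{i-1}}}\Big)^2:\ \ell\in\mathbb N,\ (n_i)\text{ a short $\ell$-chain}\Big\}.$$

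In this paper, motivated by [5] and [12], we prove that for every positive sequence $r$,
$$\boxed{\ \text{all refinements of }r\text{ are admissible}\iff Q(r)<\infty.\ }\tag{1.2}$$
The condition $Q(r)<\infty$ itself passes to refinements. It is therefore the weakest sufficient hypothesis with that property.

The criterion shows that the size of the parameters does not decide weak convergence: no lower bound tending to zero suffices, even for nonincreasing sequences. It holds for $r_n=n^{-\gamma}$ exactly when $\gamma\le1/4$, but for $r_n=1/\lceil n^\gamma\rceil$ exactly when $\gamma\le1/5$.

We do not classify all individual admissible sequences, and refinements cannot be omitted from (1.2). Indeed, for $\gamma>0$ the sequence $2^{-\gamma\lfloor\log_2n\rfloor}$ has $Q=\infty$, and we show that it is admissible exactly when $\gamma\le1/8$.

Several tools come from earlier work. Comparing an orbit with its translates is classical for contraction semigroups; see [11]. Prescribing an orbit and applying Kirszbraun's theorem goes back to Genel and Lindenstrauss [6]. Bauschke and Tung [4] used translates of a fixed function for this purpose. The examples in [4, 6] converge weakly but not strongly. Our construction adds a mechanism by which changes in $r_n$ accelerate the orbit.

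## 2 Preliminaries

We write $\beta_n=1-\alpha_n$ and $\beta=1-b$, so that $\beta\le\beta_n\le1$. The letter $c$ denotes positive constants that may change from line to line.

**Lemma 2.1** ([3]; [7] for nonspreading mappings).

1. *If $S:C\to C$ is nonexpansive or nonspreading, $y_n\rightharpoonup y$ and $y_n-Sy_n\to0$, then $y\in F(S)$.*
2. *If $A$ is maximal monotone, $a_n\in Ay_n$, $y_n\rightharpoonup y$ and $a_n\to0$, then $0\in Ay$.*
3. *Let $F\ne\emptyset$. If $\|x_n-p\|$ converges for each $p\in F$, and all weak cluster points of $\{x_n\}$ lie in $F$, then $\{x_n\}$ converges weakly to a point of $F$.*

If $S$ is nonspreading or nonexpansive, then $\|Sx-p\|\le\|x-p\|$ for $p\in F(S)$. Expanding either defining inequality also gives
$$\langle x-y,w-w'\rangle\ge-\tfrac12(\|w\|^2+\|w'\|^2),\qquad w=x-Sx,\quad w'=y-Sy.\tag{2.1}$$

The hypothesis of the next lemma is the inequality defining additive enlargements of monotone operators [14]. Its proof uses the Kirszbraun–Valentine theorem [15]: a nonexpansive mapping from a subset of one Hilbert space into another has a nonexpansive extension to the whole space.

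**Lemma 2.2.** *Let $z_n,f_n\in H$ and $\delta_n\ge0$ satisfy*
$$\langle z_m-z_n,f_m-f_n\rangle\ge-\delta_m-\delta_n\qquad(m,n\ge0).$$
*Then there is a firmly nonexpansive $S:H\to H$ such that*
$$\langle Sx-z_n,\ x-Sx-f_n\rangle\ge-\delta_n\qquad(x\in H,\ n\ge0).$$

*Proof.* Let $\{e_n\}$ be the standard basis of $\ell^2$. By hypothesis, the assignment $(z_n+f_n,2\sqrt{\delta_n}\,e_n)\mapsto z_n-f_n$ is well defined and nonexpansive. Extend it to a nonexpansive $N:H\oplus\ell^2\to H$. Then $Sx=\frac12(x+N(x,0))$ is firmly nonexpansive, and
$$\|2Sx-x-z_n+f_n\|^2\le\|x-z_n-f_n\|^2+4\delta_n.$$
This is the required inequality. □

We shall use it together with the implication
$$\langle y-z,x-y-f\rangle\ge-\delta\ \Longrightarrow\ \|y-p\|^2\le\|x-p-f\|^2+\|p-z\|^2+2\delta\quad(p\in H).\tag{2.2}$$
To verify (2.2), put $u=x-y-f$ and note that
$$\|x-p-f\|^2=\|y-p\|^2+2\langle y-z,u\rangle+\|u+z-p\|^2-\|z-p\|^2.$$

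**Lemma 2.3.** *If $r'$ is a refinement of $r$, then $Q(r')\le15\,Q(r)$.*

*Proof.* Take a short $\ell$-chain for $r'$, of weight $W$. Call an index old if its term comes from $r$. Add to the chain the first and last old index in each link, if there are any. Each link splits into at most three, so the new weight is at least $W/3$.

Now delete all points that are not old, except the two ends. Each merged link has no old index in its interior, so $1/r'$ is monotone on it. Hence the weight does not decrease.

In the original numbering, the remaining old points form at most three consecutive short $\ell$-chains. There are at most two further links, each lying within a single step of $r$. Thus $W/3\le5Q(r)$. □

## 3 Weak convergence theorem

This section proves the sufficiency in (1.2).

**Theorem 3.1.** *If $Q(r)<\infty$, then $r$ and all its refinements are admissible.*

We first establish estimates that hold for arbitrary parameters. Assume (H) and put
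$$u_n=x_n-y_n,\qquad w_n=y_n-Sy_n,\qquad \varepsilon_n=\|u_n\|+\|w_n\|.$$
Then $u_n/r_n\in Ay_n$ and $x_{n+1}=x_n-\beta_n(u_n+w_n)$. Since $J_{r_n}$ is firmly nonexpansive, for $p\in F$ we have
$$\|x_{n+1}-p\|^2\le\|x_n-p\|^2-\beta_n\|u_n\|^2-\alpha_n\beta_n\|u_n+w_n\|^2.$$
If $S$ is firmly nonexpansive, we may also subtract $\beta_n\|w_n\|^2$. Therefore $\{x_n\}$ and $\{y_n\}$ are bounded, and
$$\lim_n\|x_n-p\|\text{ exists for }p\in F,\qquad\sum_n\varepsilon_n^2<\infty.\tag{3.1}$$
Lemma 2.1 gives the following test:
$$n_j\to\infty,\quad x_{n_j}\rightharpoonup\bar x,\quad u_{n_j}/r_{n_j}\to0\quad\Longrightarrow\quad\bar x\in F.\tag{3.2}$$

Let $t_1=0$ and $t_{n+1}=t_n+\beta_n$. Let $X$ be the piecewise affine curve with $X(t_n)=x_n$. On $[t_n,t_{n+1})$ put $E(t)=\varepsilon_n$ and $r(t)=r_n$. Finally, put
$$\omega(T)=\Big(\int_T^\infty E(t)^2dt\Big)^{1/2},\qquad D_h(t)=X(t+h)-X(t).$$
By (3.1), $\omega(T)\to0$ as $T\to\infty$.

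**Lemma 3.2.** *There is a constant $c$, depending on the orbit, with the following property. For $h\ge0$ and $0\le T_0<T$, put*
$$B^2=\int_{T_0}^T\Big(1-\frac{r(t+h)}{r(t)}\Big)^2dt,\qquad B\ge0.$$
*Then*
$$\|D_h(T)\|^2\le\|D_h(T_0)\|^2+c\,\omega(T_0)^2+cB\,\omega(T_0),\tag{3.3}$$
$$\|D_h(T)\|^2\le\Big(\frac{h^2}{T-T_0}+c\Big)\omega(T_0)^2+cB\,\omega(T_0).\tag{3.4}$$

*Proof.* Let $t\in(t_m,t_{m+1})$ and $t+h\in(t_n,t_{n+1})$. Then
$$D_h'(t)=-(u_n-u_m)-(w_n-w_m).$$
Both $\|D_h'(t)\|$ and $\|D_h(t)-(y_n-y_m)\|$ are at most $\varepsilon_m+\varepsilon_n$. Monotonicity of $A$ gives
$$\Big\langle y_n-y_m,\ u_n-\frac{r_n}{r_m}u_m\Big\rangle\ge0.\tag{3.5}$$
Together with (2.1) and the boundedness of $\{y_n\}$, this yields
$$\frac d{dt}\|D_h(t)\|^2\le c\big(E(t)^2+E(t+h)^2\big)+c\Big|1-\frac{r(t+h)}{r(t)}\Big|E(t).$$
Integration and the Cauchy–Schwarz inequality prove (3.3), even with $D_h(T_0)$ replaced by $D_h(t)$ for any $t\in[T_0,T]$. Since $\|X'\|\le E$, we also have
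$$\int_{T_0}^T\|D_h(t)\|^2dt\le h^2\omega(T_0)^2.$$
Averaging over $t$ proves (3.4). □

*Proof of Theorem 3.1.* By Lemma 2.3, it suffices to treat $r$ itself. By (3.1) and Lemma 2.1, it suffices to show that each weak cluster point $\bar x$ lies in $F$.

Let $N$ run through a subsequence with $x_N\rightharpoonup\bar x$. If $q_N$ has a bounded subsequence, (3.2) applies. So assume $q_N\to\infty$. Write $Q=Q(r)$ and put
$$D=1+\sqrt Q,\qquad \ell=\big\lfloor q_N^2/(16D^2)\big\rfloor.$$
Every $1$-chain is short, so $|q_{n+1}-q_n|\le D$ for all $n$.

We claim that, for large $N$,
$$|q_n-q_N|\le q_N/4\qquad(n\ge1,\ |n-N|\le\ell^2).\tag{3.6}$$
Use induction on $|n-N|$. By the induction hypothesis, all values of $q$ from index $N$ to index $n$ are at least $3q_N/4-D\ge q_N/2\ge\sqrt\ell$. Thus $N$ and $n$ are joined by a short $\ell$-chain, and $|q_n-q_N|\le\sqrt{\ell Q}\le q_N/4$. This proves the claim.

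It follows that every $\ell$-chain in this window is short. Also $N-\ell^2\to\infty$, since by (3.6) no fixed index lies in infinitely many windows.

Put $K=\beta(\ell-1)$, $T=t_N$ and $T_0=T-\ell K$. Then $T_0\ge t_{N-\ell^2}\to\infty$. Two times at distance at most $K$ have indices differing by at most $\ell$. For $h,s\in[0,K]$, consider the times
$$T_0+s+iK,\qquad T_0+s+iK+h\qquad(0\le i<\ell).$$
After repetitions are removed, their indices form at most two consecutive short $\ell$-chains. Hence
$$\sum_{i=0}^{\ell-1}\Big(\frac1{r(T_0+s+iK+h)}-\frac1{r(T_0+s+iK)}\Big)^2\le2Q.$$
Integrating in $s$, and using (3.6) and $1-r_n/r_m=(q_n-q_m)/q_n$, we get
$$B^2\le\frac{2QK}{(3q_N/4)^2}\le1.$$
Also $h^2/(T-T_0)\le1$. Since $t_n-t_N\le n-N$ for $n\ge N$, (3.4) now gives
$$\max_{N\le n\le N+K}\|x_n-x_N\|\to0.$$

Choose $N'\in[N,N+K]$ with $K\|u_{N'}\|^2\le\sum_{n\ge N}\varepsilon_n^2$. By (3.6), $q_{N'}^2=O(K)$. Thus $u_{N'}/r_{N'}\to0$ and $x_{N'}\rightharpoonup\bar x$, so $\bar x\in F$ by (3.2). □

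**Remark 3.3.** In finite dimensions the Brézis–Lions condition is enough. If $\sum r_n^2=\infty$, then $\liminf\|u_n\|/r_n=0$, so (3.2) and (3.1) give convergence. If $\sum r_n^2<\infty$, take $S=I$ and let $A$ be the rotation of $\mathbb R^2$ through a right angle. Then $F=\{0\}$ and $\|x_{n+1}\|\ge\|x_n\|/(1+r_n^2)$, so $r$ is not admissible.

## 4 Weak divergence theorem

We now prove the necessity in (1.2). Fix any $\{\alpha_n\}\subset[0,b]$ with $b<1$. In this section the constants $c$ depend only on $b$.

**Theorem 4.1.** *Suppose $Q(r)=\infty$. Then there are a refinement $r'$ of $r$, a bounded linear operator $A=-A^*$ on $\ell^2$, a firmly nonexpansive $S:\ell^2\to\ell^2$ with $S0=0$, and a unit vector $x_1$, such that (1.1) with parameters $r'$ does not converge weakly.*

The orbit will follow a curve that returns infinitely often to a fixed unit vector. A return loses little norm if it takes far fewer than $r_n^{-2}$ steps. Between returns the orbit has to move slowly, and we use the changes in $r_n$ to regain speed.

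An *itinerary* for a positive sequence $r$ consists of speeds $v_n\in(0,1]$ and a set of *sites* in $[4,\infty)$, at mutual distances at least $8$. We require that the positions
$$s_1=0,\qquad s_{n+1}=s_n+\beta_nv_n$$
tend to infinity. For a site $\sigma$, put $\Omega_\sigma=\{n:|s_n-\sigma|<3\}$. Each site is either a *pump* or a *visit*, subject to the following conditions.

**(I1)** A pump $\sigma$ has indices $i<j$ with $s_i=\sigma$ and $s_j\le\sigma+1$. It also has numbers $v<v'$ and $\rho\ne\rho'$ with $1/2\le\rho'/\rho\le2$. For $n\in\Omega_\sigma$:

- $(r_n,v_n)=(\rho,v)$ if $n\le i$;
- $v_n=v$, and $r_n$ lies between $\rho$ and $\rho'$, if $i<n<j$;
- $(r_n,v_n)=(\rho',v')$ if $n\ge j$.

The ratios $(v'-v)/|\rho'-\rho|$ are bounded over all pumps.

**(I2)** We have $v_n\le v_{n-1}$ unless $n$ is the index $j$ of a pump.

**(I3)** There are infinitely many visits $\sigma_1<\sigma_2<\cdots$. On $\Omega_{\sigma_k}$ the pair $(r_n,v_n)$ has a constant value $(\rho_k,\nu_k)$, and
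$$\nu_k/\rho_k\to0,\qquad \rho_k^2/\nu_k\to0.$$

The *cost* of the itinerary is
$$\sum_nv_n^2+\sum_{\text{pumps}}\left(\frac{\rho^2(v'-v)^2}{v(\rho'-\rho)^2}+(j-i)(v'-v)\right).\tag{4.1}$$

**Lemma 4.2.** *There is $\lambda=\lambda(b)\in(0,1)$ such that, if $r$ has an itinerary of cost at most $\lambda$, then the conclusion of Theorem 4.1 holds with $r'=r$.*

*Proof.* Put $\lambda_k=2^{-k}\lambda$ and $\theta_k=\nu_k/\rho_k$. By (I3), $\theta_k$, $\rho_k$ and $\nu_k$ tend to zero. After discarding some visits, we may assume
$$\theta_k\le\lambda_k,\qquad \rho_k^2/\nu_k\le\lambda_k,\qquad \rho_{k+1}\le\lambda_k\rho_k,\qquad \theta_{k+1}\le\lambda_k\theta_k.\tag{4.2}$$
Note that $|\Omega_{\sigma_k}|\le c/\nu_k$, and that $|\Omega_\sigma|\le c/v$ at a pump.

*Step 1: the curve.* We work in $H=\mathbb R^2\oplus L^2(\mathbb R)$, which is isometric to $\ell^2$. Fix a smooth even function $\phi\ge0$ of norm one, supported in $[-\frac12,\frac12]$ and nonincreasing on $[0,\infty)$. Put
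$$\phi_s=\phi(\cdot-s),\qquad R(s)=\langle\phi_s,\phi_0\rangle.$$
Then $R$ is smooth, even and nonnegative, $R(0)=1$, and $R(s)=0$ for $|s|\ge1$. It is nonincreasing on $[0,\infty)$, as one sees by writing $\phi$ as a superposition of indicators of symmetric intervals. Define
$$\tau(s)=\sum_kR(s-\sigma_k),\qquad \mu(s)=-\sum_k\theta_kR'(s-\sigma_k),$$
$$\Gamma(s)=\Big(\tau(s),\,0,\,\phi_s-\sum_kR(s-\sigma_k)\phi_{\sigma_k}\Big),\qquad z(s)=\Gamma(s)+(0,\mu(s),0).$$
These curves and their first two derivatives are bounded by $c$. Since the $\phi_{\sigma_k}$ are orthonormal,
$$\langle\Gamma(s),\Gamma(s')\rangle=R(s-s')+\sum_{k\ne l}R(s-\sigma_k)R(s'-\sigma_l).\tag{4.3}$$
In particular $\|\Gamma(s)\|=1$.

*Step 2: the operator.* For a pump $\sigma$, define $V_\sigma$ on $L^2(\mathbb R)$ by
$$\langle V_\sigma f,g\rangle=\iint_{[\sigma-2,\sigma+2]^2}\operatorname{sgn}(u'-u)f(u')g(u)\,du\,du'.$$
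It is skew, has norm at most $4$, and annihilates $\phi_s$ when $|s-\sigma|\ge3$.

Since $R'(0)=0$, there is $\kappa>0$ with $|R'(h)|\le\kappa\int_{-h}^hR$ for all $h\ge0$. We claim that
$$\kappa\langle V_\sigma\phi_{s'},\phi_s\rangle\ge|R'(s'-s)|\qquad(s\le\sigma\le s').\tag{4.4}$$
Put $h=s'-s$. If $h\ge1$, the two supports are ordered, so the left side is nonnegative, while the right side is zero. If $h<1$, both supports lie in $[\sigma-2,\sigma+2]$, and the inner product equals $\int\operatorname{sgn}(u)R(u-h)\,du=\int_{-h}^hR$. This proves (4.4).

Set
$$V=\sum_{\text{pumps }\sigma}\kappa\,\frac{v'-v}{\rho'-\rho}\,V_\sigma,\qquad A(\xi_1,\xi_2,f)=(\xi_2,-\xi_1,Vf).$$
The summands of $V$ act on disjoint intervals. By (I1), $A$ is bounded and skew, hence maximal monotone. Also $V\phi_{\sigma_k}=0$ for every $k$.

Put $z_n=z(s_n)$. Then $Az_n=0$ unless $n$ belongs to some $\Omega_\sigma$. Therefore
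$$\sum_nr_n^2\|Az_n\|^2\le c\sum_k\frac{\rho_k^2}{\nu_k}+c\sum_{\text{pumps}}\frac{\rho^2(v'-v)^2}{v(\rho'-\rho)^2}\le c\lambda.\tag{4.5}$$

*Step 3: approximate monotonicity.* Put
$$d_n=(z_{n+1}-z_n)/\beta_n,\qquad g_n=d_n+r_nAz_n,$$
$$\delta_n=v_n^2+\begin{cases}\lambda_k\nu_k,&n\in\Omega_{\sigma_k},\\ v'-v,&i<n<j\text{ for a pump},\\0,&\text{otherwise.}\end{cases}$$
Then $\sum\delta_n\le c\lambda$ and $\|d_n\|\le cv_n$. Taylor's formula and (4.2) give $\|d_n-v_n\Gamma'(s_n)\|\le c\delta_n$. Since $A$ is skew and $\Gamma'(s_n)\perp z_n$, we obtain
$$|\langle g_n,z_n\rangle|\le c\delta_n.\tag{4.6}$$

We next show that
$$\langle g_m,z_n\rangle+\langle g_n,z_m\rangle\ge-c(\delta_m+\delta_n)\qquad(m<n).\tag{4.7}$$
By (4.3), the left side equals $P_{mn}+U_{mn}$ up to an error of at most $c(\delta_m+\delta_n)$. Here
$$P_{mn}=(v_m-v_n)|R'(s_n-s_m)|+(r_n-r_m)\langle V\phi_{s_n},\phi_{s_m}\rangle,$$
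and $U_{mn}$ collects the contributions of the last sum in (4.3) and of the first two coordinates of $A$.

To estimate $P_{mn}$, suppose first that $m,n\in\Omega_\sigma$ for a single pump $\sigma$.

- If $n\le i$ or $m\ge j$, then $P_{mn}=0$.
- If $m\le i$ and $n\ge j$, then $P_{mn}\ge0$ by (4.4).
- Otherwise one of $m,n$ lies strictly between $i$ and $j$, and $|P_{mn}|\le c(v'-v)\le c(\delta_m+\delta_n)$.

If there is no such pump, the second term of $P_{mn}$ vanishes. The first could be negative only if $v_n>v_m$ and $s_n-s_m<1$. By (I2), some pump would then have $m<j\le n$, which would put both indices in its $\Omega_\sigma$. Hence $P_{mn}\ge0$.

The term $U_{mn}$ vanishes unless $m\in\Omega_{\sigma_k}$ and $n\in\Omega_{\sigma_l}$ with $k<l$; within a single visit we use $r_m=r_n$. In the remaining case, writing $\tau_n=\tau(s_n)$ and so on,
$$U_{mn}=\nu_k\tau_m'\tau_n+\nu_l\tau_n'\tau_m+(\rho_l-\rho_k)(\mu_n\tau_m-\tau_n\mu_m).$$
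Since $\rho_k\mu_m=-\nu_k\tau'_m$ and $\rho_l\mu_n=-\nu_l\tau_n'$, this equals $-\rho_l\tau_n\mu_m-\rho_k\tau_m\mu_n$. By (4.2),
$$|U_{mn}|\le c\nu_k\Big(\frac{\rho_l}{\rho_k}+\frac{\theta_l}{\theta_k}\Big)\le c\lambda_k\nu_k\le c\delta_m.$$
This proves (4.7).

*Step 4: the true orbit.* By (4.6) and (4.7), Lemma 2.2 applies to the pairs $(z_n,-g_n)$ with errors $c\delta_n$, together with the pair $(0,0)$ with error zero. It gives a firmly nonexpansive $S$, and the last pair forces $S0=0$.

Run (1.1) from the unit vector $x_1=z_1$. By monotonicity of $A$, we may apply (2.2) with $z=z_n$, $f=r_nAz_n$ and $\delta=0$:
$$\|y_n-(z_n-r_nAz_n)\|^2\le\|x_n-z_n\|^2+r_n^2\|Az_n\|^2.$$
A second application, with $f=-g_n$ and $p=z_n+d_n$, gives
$$\|Sy_n-(z_n+d_n)\|^2\le\|y_n-(z_n-r_nAz_n)\|^2+\|d_n\|^2+c\delta_n.$$
Since $z_{n+1}=\alpha_nz_n+\beta_n(z_n+d_n)$, convexity yields
$$\|x_{n+1}-z_{n+1}\|^2\le\|x_n-z_n\|^2+r_n^2\|Az_n\|^2+c\delta_n.$$
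By (4.5), $\sup_n\|x_n-z_n\|^2\le c\lambda$. Choose $\lambda$ so that this is at most $1/16$.

The first coordinate $\tau(s_n)$ of $z_n$ vanishes infinitely often. Its upper limit is $1$, because $\nu_k\to0$. Hence the first coordinate of $x_n$ does not converge. □

It remains to construct an itinerary. We first find heavy chains on which the parameters are comparable.

**Lemma 4.3.** *Suppose $Q(r)=\infty$, and let $M\ge2$ be an integer. Beyond any given index, after a refinement by at most one term, there are an $\ell$-chain of weight $W$ and a number $q$ such that*
$$W\ge M^2,\qquad \ell\le q^2/M^4,\qquad q\le q_n\le2q\ \text{ on its range}.\tag{4.8}$$

*Proof.* If the jumps $|q_{n+1}-q_n|$ are unbounded, choose a late one of size at least $2M^2$. Insert the term whose reciprocal is $q=(q_n+q_{n+1})/2$. The $1$-chain joining it to the neighbour with the larger reciprocal satisfies (4.8).

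Now suppose the jumps are bounded by $D$. An $L$-chain has weight at most $L^3D^2$. So short $L$-chains whose weights tend to infinity have $L\to\infty$. Their starting points also tend to infinity, since $q_{n_0}^2\ge L$.

Put $J=8M^4$. Take such a chain, as late as required, with $L\ge\max\{J,4D^2\}$ and weight at least $J^3M^2$. Put $\ell=\lceil L/J\rceil$ and split each link into at most $J$ links of length at most $\ell$. The weight decreases by a factor of at most $J$, and the new links form at most $J^2$ consecutive $\ell$-chains. One of these has weight at least $M^2$.

Among all $\ell$-chains in the original range with weight at least $M^2$, choose one whose range $[n_0,n_m]$ is shortest. Let $q$ be the minimum of $q_n$ on it. Then $q^2\ge L\ge J\ell/2=4M^4\ell$.

Any two indices in $[n_0,n_m-1]$ are joined by an $\ell$-chain, and its weight is less than $M^2$ by minimality. So the oscillation of $q_n$ on $[n_0,n_m]$ is at most $M\sqrt\ell+D\le q/(2M)+q/2\le q$. □

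*Proof of Theorem 4.1.* We build the refinement and its itinerary together, from left to right, in blocks. The $k$-th block uses $M=2^kM_0$, where $M_0$ is a large integer.

Choose a chain $n_0<\dots<n_m$ satisfying (4.8), beyond the preceding block. Lower the current speed to a value $Y_0^2\in(0,M/q^2]$ so small that the terms between the preceding block and this chain contribute at most $1/M$ to $\sum v_n^2$. In the first block, start at such a speed. Within the block, the speed will change only at pumps.

For $1\le h\le m$, put
$$a_h=|q_{n_h}-q_{n_{h-1}}|,\qquad e_h=\frac{\sqrt M}{q}\,\frac{a_h^2}{W},\qquad Y_h=Y_{h-1}+e_h.$$
On the $h$-th link we raise the speed from $Y_{h-1}^2$ to $Y_h^2$. The final speed $\nu=Y_m^2$ satisfies
$$M/q^2\le\nu\le4M/q^2,\qquad \ell\nu\le4/M^3\le1.\tag{4.9}$$

*The pumps on one link.* Suppose $a_h>0$; otherwise no pump is needed. Put $Z_p=\max\{Y_{h-1},2^{-p}Y_h\}$, and let $P\ge1$ be least with $Z_P=Y_{h-1}$. For $1\le p\le P$,
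$$Z_p<Z_{p-1}\le2Z_p,\qquad Z_{p-1}-Z_p\le2^{1-p}e_h.$$
The last inequality is clear if $P=1$, and follows from $e_h>Y_h/2$ if $P\ge2$.

Divide the interval from $r_{n_{h-1}}$ to $r_{n_h}$ into consecutive subintervals, labelled $p=P,\dots,1$, with lengths proportional to $2^{-p/2}$. If the $p$-th runs from $\rho$ to $\rho'$, then (4.8) gives
$$\rho,\rho'\in\Big[\frac1{2q},\frac1q\Big],\qquad |\rho'-\rho|\ge\frac{2^{-p/2}a_h}{12q^2}.$$

Interpolate $r$ affinely between consecutive indices of the link. Take the first time at which it equals $\rho'$, and the last earlier time at which it equals $\rho$. Between these times it stays between $\rho$ and $\rho'$, and passes fewer than $\ell$ terms. These stretches occur in the order $p=P,\dots,1$ and have disjoint interiors.

Turn the $p$-th stretch into a pump with $v=Z_p^2$ and $v'=Z_{p-1}^2$ as follows.

1. At its beginning, insert copies of $\rho$ until the position has advanced by at least $4$ at speed $v$. The last copy has index $i$, and $\sigma=s_i$.
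2. Traverse the stretch at speed $v$.
3. At its end, insert copies of $\rho'$, starting with index $j$, until the position has advanced by at least $4$ at speed $v'$.

These insertions are a refinement. We have $j-i\le\ell$, so $s_j-s_i\le1$ by (4.9).

*The visit.* After the last term of the chain, repeat its value $\rho$ at speed $\nu$ until the position has advanced by at least $8$. Place a visit at the midpoint of this advance. Since $q\ge M^2$,
$$\rho^2/\nu\le1/M,\qquad \nu/\rho\le8M/q\le8/M.$$
Thus (I3) holds. Condition (I2), the spacing of the sites and $s_n\to\infty$ hold by construction.

*The cost.* For the $p$-th pump on the $h$-th link,
$$\frac{\rho^2(v'-v)^2}{v(\rho'-\rho)^2}\le\frac{9\rho^2(Z_{p-1}-Z_p)^2}{(\rho'-\rho)^2}\le c\,2^{-p}\frac{q^2e_h^2}{a_h^2}=c\,2^{-p}\frac{Ma_h^2}{W^2}.$$
The sum over the block is at most $cM/W\le c/M$. As $v/\rho^2\le16M$, this also gives $(v'-v)^2/(\rho'-\rho)^2\le c$, which completes (I1).

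The terms $(j-i)(v'-v)$ sum to at most $\ell\nu$. The copies inserted for a pump contribute at most $cv'$ to $\sum v_n^2$. On one link these contributions are bounded by a geometric series with sum $c\nu$. The visit contributes at most $c\nu$, and the terms originally in the range of the chain contribute at most $(\ell^2+1)\nu^2$.

By (4.9), the whole block costs at most $c/M$. The total cost is therefore at most $c/M_0$, and Lemma 4.2 applies when $M_0$ is large. □

Theorems 3.1 and 4.1 together prove (1.2).

**Corollary 4.4.** *A class of positive sequences that is closed under refinement consists of admissible sequences if and only if $Q(r)<\infty$ for each of its members. The class $\{r:Q(r)<\infty\}$ is the largest such class.*

*Proof.* Combine (1.2) with Lemma 2.3. □

## 5 Applications

We first apply the criterion to conditions on size and on increments.

**Corollary 5.1.** *For every positive sequence $\bar r_n\to0$, there is a nonincreasing sequence $r_n\to0$ with $r_n\ge\bar r_n$ that is not admissible. Given $\{\alpha_n\}\subset[0,b]$ with $b<1$, it can be chosen so that (1.1) diverges weakly for data as in Theorem 4.1.*

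*Proof.* Let $\tilde r_n$ be the least number $2^k$, $k\in\mathbb Z$, that is at least $\sup_{m\ge n}\bar r_m$. The jumps of $1/\tilde r_n$ are unbounded, so $Q(\tilde r)=\infty$. Every refinement of $\tilde r$ is nonincreasing, tends to zero, and is termwise at least $\tilde r$. Apply Theorem 4.1. □

**Corollary 5.2.** *Let $p,\gamma>0$.*

1. *The condition $\sup_n|r_{n+1}^{-p}-r_n^{-p}|<\infty$ implies admissibility if and only if $p\ge4$. No monotonicity is needed.*
2. *All refinements of $\{n^{-\gamma}\}$ are admissible if and only if $\gamma\le1/4$.*
3. *All refinements of $\{1/\lceil n^\gamma\rceil\}$ are admissible if and only if $\gamma\le1/5$.*

*Proof.* Suppose $p\ge4$ and $|q_{n+1}^p-q_n^p|\le L$. Single jumps of $q_n$ are at most $L^{1/p}$. On a short $\ell$-chain with $\ell\ge2$, each increment is at most $L\ell\cdot\ell^{-(p-1)/2}$. Its weight is thus at most $L^2\ell^{4-p}\le L^2$, so $Q<\infty$.

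If $q_n=n^\gamma$ with $\gamma>1/4$, take $\ell=\lfloor\sqrt N\rfloor$ and $n_i=N+i\ell$ for $0\le i\le\ell$. This chain is short and has weight of order $N^{2\gamma-1/2}$, so $Q=\infty$. The condition in (1) passes to refinements, and $n^{-1/p}$ satisfies it. This proves (1) and (2).

Now let $q_n=\lceil n^\gamma\rceil$. If $\gamma\le1/5$, a short $\ell$-chain starting at $N$ has $\ell\le4N^{2\gamma}$. Its total increment is at most $1+\ell^2N^{\gamma-1}\le17$, so $Q\le17^2$.

If $\gamma>1/5$, use $n_i=N+i\ell$ with $\ell=\lfloor N^{\min\{2\gamma,1/2\}}\rfloor$. This chain is short, and its total increment tends to infinity. The increments are integers, so the weight is at least their sum. □

We next return to the setting of [12]. A mapping $T:C\to H$ is *relaxed $\eta$–$\alpha$ monotone* if
$$\langle Tx-Ty,\eta(x,y)\rangle\ge\alpha(x-y)\qquad(x,y\in C),$$
where $\eta:C\times C\to H$, and $\alpha:H\to\mathbb R$ is positively homogeneous of some degree greater than one. For $\psi:C\times C\to\mathbb R$, put
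$$G(x,y)=\psi(x,y)+\langle Tx,\eta(y,x)\rangle,\qquad EP(\psi,T)=\{x\in C:G(x,y)\ge0\ \ \forall y\in C\}.$$

**Theorem 5.3.** *Let $T$ be relaxed $\eta$–$\alpha$ monotone, and assume that for $x,y\in C$,*
$$\psi(x,y)+\psi(y,x)\le0,\qquad\eta(x,y)=-\eta(y,x),\qquad\alpha(x-y)+\alpha(y-x)\ge0.$$
*Assume also that for each $x\in H$ and $\rho>0$ there is $T_\rho x\in C$ with*
$$G(T_\rho x,y)+\tfrac1\rho\langle y-T_\rho x,T_\rho x-x\rangle\ge0\qquad(y\in C).\tag{5.1}$$
*Let $S:C\to C$ be nonspreading with $F(S)\cap EP(\psi,T)\ne\emptyset$, and let $\{\alpha_n\}\subset[a,b]\subset(0,1)$. If $Q(r)<\infty$, then every sequence*
$$x_1\in C,\qquad x_{n+1}=\alpha_nx_n+(1-\alpha_n)ST_{r_n}x_n$$
*converges weakly to a point of $F(S)\cap EP(\psi,T)$.*

*If $Q(r)=\infty$, weak convergence fails for some refinement of $r$ and some such data, with $C$ the closed unit ball of $\ell^2$, $\psi=0$, and $T$ bounded and linear.*

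*Proof.* The quantity $\langle Tx-Ty,\eta(x,y)\rangle$ is symmetric in $x,y$. It dominates both $\alpha(x-y)$ and $\alpha(y-x)$, so it is nonnegative. Hence $G(x,y)+G(y,x)\le0$.

As in [1], define
$$Ax=\{f\in H:G(x,y)\ge\langle f,y-x\rangle\ \ \forall y\in C\}\quad(x\in C),$$
and $Ax=\emptyset$ otherwise. Then $A$ is monotone and $A^{-1}0=EP(\psi,T)$. By (5.1), $I+\rho A$ is onto. So $A$ is maximal monotone and $J_\rho=T_\rho$, and Theorem 3.1 applies.

For the converse, take the data of Theorem 4.1 and put $T=A$, $\psi=0$, $\eta(x,y)=x-y$ and $\alpha=0$. On the unit ball $C$, (5.1) is a strongly monotone Lipschitz variational inequality, so it has a unique solution. Both $S$ and $(I+\rho A)^{-1}$ map $C$ into itself, and the latter solves (5.1) for $x\in C$. Thus the divergent orbit is unchanged. □

Sufficient conditions for the solvability of (5.1) are given in [16] and recalled in [12, Lemma 4.3]. The sequences of Corollary 5.1 satisfy $\sum|r_{n+1}-r_n|<\infty$. Hence the positive lower bound used in the proof of [12, Theorem 4.4] cannot be replaced by any lower bound tending to zero. Theorem 5.3 replaces both conditions by $Q(r)<\infty$, which holds in particular whenever $\inf r_n>0$.

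Finally, we determine admissibility itself for parameters that are constant on dyadic blocks. All of these sequences have $Q=\infty$.

**Theorem 5.4.** *For $\gamma>0$, the sequence $r_n=2^{-\gamma\lfloor\log_2n\rfloor}$ is admissible if and only if $\gamma\le1/8$.*

*Proof.* Let $\gamma\le1/8$, use the notation of Section 3, and let $N\to\infty$ through powers of $2$. For $N-\sqrt N\le m\le N$, apply (3.4) with $T_0=t_{N/2}$, $T=t_m$ and $h=t_N-t_m$. Here $B=0$ and $h^2/(T-T_0)$ is bounded, so $x_m-x_N\to0$ uniformly in $m$. By (3.1), we can choose such an $m$ with $\varepsilon_m=o(N^{-1/4})$.

For $n\ge N$ we have $r_n\le r_m$. So (2.1) and (3.5) give
$$\|x_{n+1}-y_m\|^2\le\|x_n-y_m\|^2+c(\varepsilon_m+\varepsilon_n^2).$$
Summing over at most $N^{1/4}/\beta+1$ steps shows that $D_h(t_N)\to0$ uniformly for $0\le h\le N^{1/4}$. Now (3.3), with $T_0=t_N$ and $B=0$, gives $x_{n'}-x_n\to0$ uniformly for $n,n'\in[N,2N)$ with $|n'-n|\le N^{1/4}$.

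For each $n\in[N,2N)$, (3.1) provides such an $n'$ with $\|u_{n'}\|=o(N^{-1/8})=o(r_{n'})$. By (3.2), all weak cluster points lie in $F$. Lemma 2.1 gives weak convergence.

If $\gamma\ge1$, Remark 3.3 applies. If $1/8<\gamma<1$, choose $p'$ and then $p$ with
$$\max\{\gamma,\tfrac14\}<p'<\min\{2\gamma,1\},\qquad \max\{p',\tfrac12\}<p<\min\{2p',1\}.$$
We build an itinerary in blocks, each attached to a power $N$ of $2$ much larger than the preceding one. Travel at speed $v=N^{-p}$ through index $N-1$, and place a pump with $i=N-1$ and $j=N$. Then travel at speed $v'=N^{-p'}$ until the position exceeds $s_i+12$, and place a visit at $s_i+8$.

Since $Nv\to\infty$, the parameters are constant wherever (I1) and (I3) require it. The numbers $\rho$, $\rho'$ and $|\rho'-\rho|$ are of order $N^{-\gamma}$. So $\gamma<p'<2\gamma$ gives the bound in (I1) and the limits in (I3). The block costs
$$O\big(Nv^2+v'+v'^2/v\big)=O\big(N^{1-2p}+N^{-p'}+N^{p-2p'}\big)=o(1).$$
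If the values of $N$ are large and increase fast enough, (I2) holds and the total cost is at most $\lambda$. Lemma 4.2 completes the proof. □
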